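# The price of mobility for resilient consensus and optimization on directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article studies which directed networks support deterministic, synchronous consensus and scalar convex optimization when malicious adversaries move between nodes. We first propose a local filtering algorithm with one step of memory. It solves both problems on every $(2F+1)$-robust graph with in-degrees at least $6F$, against $F$ mobile adversaries per neighborhood. Earlier filtering results required in-degrees above half the network size. No algorithm can lower the robustness requirement, and the degree requirement is exact for consensus and within three of optimal for optimization. For $F$ mobile adversaries in total, we then characterize the graphs on which consensus is solvable with known topology and unrestricted messages. The sharp robustness threshold is $\max\{2F+1,\lfloor 5F/2\rfloor\}$. Every network that tolerates $\lceil 5F/4\rceil$ static adversaries tolerates $F$ mobile ones, and the factor $5/4$ is optimal for consensus. Finally, for $F\ge4$, incorruptible local functions make optimization solvable on some networks where consensus is not.

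**Keywords:** Resilient distributed optimization, resilient consensus, mobile adversaries, robust graphs, impossibility results.

## 1. INTRODUCTION

In distributed optimization, agents with private cost functions use local communication to settle on a common decision. An attacker who takes over an agent can falsify its messages. If the attacker can also move, it leaves false data in the memory of its former hosts, and no agent can rely on its own past. This article asks how much additional network structure is needed to withstand such an attacker. We first recall what is known.

*Static Adversaries:* Mean subsequence reduced (MSR) algorithms discard extreme values before averaging. They reach consensus on $(2F+1)$-robust graphs with $F$ static adversaries per neighborhood (LeBlanc et al., 2013). On the same graphs, the Local Filtering (LF) dynamics of Sundaram and Gharesifard (2019) reach agreement in the convex hull of the local minimizers. For unrestricted algorithms and $F$ static adversaries in total, Khan et al. (2019) characterized the directed graphs that admit binary consensus under local broadcast.

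*Mobile Adversaries:* The model used here originates in Buhrman et al. (1995). Bonomi et al. (2016) treated approximate agreement on complete graphs. Sasaki et al. (2013) and Dowden (2017) gave degree and connectivity conditions for exact agreement on undirected graphs, under other mobile Byzantine models. The closest works are Wang et al. (2022) on consensus and Wang et al. (2023) on optimization. On non-complete directed graphs with $n$ nodes, both require in-degrees of at least $n/2+2F+1$. The latter observes that this is more than $(2F+1)$-robustness. It leaves open whether any condition independent of $n$ suffices, and whether mobility has an inherent cost.

We obtain three groups of results. All concern deterministic synchronous algorithms, and optimization means agreement in the convex hull of the local minimizers.

First, a two-step LF algorithm solves both problems on every $(2F+1)$-robust graph with in-degrees at least $6F$ (Theorem 1). Nodes send two numbers per round and need neither identifiers nor the topology. The bound $F$ is imposed only within each neighborhood, so bounded-degree networks can tolerate a number of mobile adversaries linear in $n$. For consensus, neither graph requirement can be lowered by any algorithm. For optimization, the same holds up to an additive three in the degree (Theorem 2).

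Second, for $F$ mobile adversaries in total, we give a necessary and sufficient graph condition for consensus (Theorem 3). It yields the sharp robustness threshold $\max\{2F+1,\lfloor5F/2\rfloor\}$ and shows that the worst-case cost of mobility for consensus is a factor of $5/4$ in the number of adversaries (Theorem 4).

Third, under the same total bound, robustness $\max\{2F+1,(9F-1)/4\}$ suffices for optimization (Theorem 5). The assumption of Wang et al. (2023) that local functions cannot be altered therefore makes optimization strictly easier than consensus when $F\ge4$. The exact threshold for optimization is not determined here. The algorithms behind Theorems 3–5 use the topology and very large messages.

Section 2 sets up the model. Section 3 analyzes the two-step algorithm, and Section 4 proves the corresponding lower bounds. Section 5 treats the total bound. Section 6 gives examples, and Section 7 concludes.

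## 2. PROBLEM FORMULATION

### 2.1 General notations

Let $\mathcal G$ be a directed graph without loops on $\mathcal V=\{1,\dots,n\}$, where $n\ge2$, and let $F\ge1$. A node *hears* its in-neighbors, and $\delta$ denotes the minimum in-degree. Let $N[i]$ consist of $i$ and its in-neighbors. For $S\subset\mathcal V$, put
$$N[S]=\bigcup_{i\in S}N[i],\qquad \partial S=N[S]\setminus S,\qquad b(S)=|\partial S|.$$
Since $\partial(S\cap S')\subset\partial S\cup\partial S'$, we have $b(S\cap S')\le b(S)+b(S')$.

A nonempty set is *$q$-closed* if each of its nodes has at most $q$ in-neighbors outside it. The graph is *$r$-robust* if any two $(r-1)$-closed sets intersect (LeBlanc et al., 2013). In such a graph, any two nonempty sets with $b<r$ intersect. Applying this to $\{i\}$ and its complement gives $\delta\ge r$ when $r\ge2$.

### 2.2 Mobile malicious model

Node $i$ holds a local function $f_i$ and enters round $k$ with a *computed state* $z_i(k)$, which represents its whole memory. The adversary selects a set $\mathcal A(k)$ and overwrites the states of those nodes arbitrarily. Denote the result by $\tilde z_i(k)$, so that $\tilde z_i(k)=z_i(k)$ for the *regular* nodes $i\notin\mathcal A(k)$. All nodes then broadcast and update:
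$$z_i(k+1)=\Phi_{i,k}\big(f_i;\ \tilde z_j(k),\ j\in N[i]\big).\tag{1}$$
The estimate $x_i(k)$ is determined by $i$, $k$ and $z_i(k)$. The state $z_i(0)$ is determined by $i$, $f_i$ and an initial value.

This is Buhrman's model as used by Wang et al. (2023), extended to arbitrary memory. An attacked node sends its corrupted state to all out-neighbors and then updates from that state. The functions $f_i$ and the round number cannot be corrupted. The maps $\Phi_{i,k}$ may depend on $\mathcal G$.

**Definition 1.** A set $A$ is *$F$-total* if $|A|\le F$. It is *$F$-local* if $|A\cap N[i]|\le F$ for all $i\in\mathcal V$. The adversary follows the $F$-total ($F$-local) model if every $\mathcal A(k)$ is $F$-total ($F$-local). By *$F$ static adversaries* we mean a constant $F$-total set $\mathcal A(k)$.

Every $F$-total set is $F$-local.

### 2.3 Resilient optimization and consensus

Each $f_i:\mathbb R\to\mathbb R$ is convex, has subgradients bounded in absolute value by $C$, and has a nonempty compact set of minimizers. Let $\mathcal S=[\underline M,\overline M]$ be the convex hull of all local minimizers.

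**Definition 2.** An algorithm solves *resilient optimization* if, in every execution, the largest difference between regular estimates and their largest distance from $\mathcal S$ both tend to zero.

**Definition 3.** In *resilient consensus* there are no local functions. In every execution, the regular estimates must stay in the convex hull of the initial values of the nodes regular at time $0$, and their largest difference must tend to zero.

These are the problems of Wang et al. (2023) and Wang et al. (2022), respectively. A consensus algorithm started from local minimizers solves resilient optimization. Initial values in $\mathcal A(0)$ are overwritten before use, so in proving sufficiency we may assume that they equal a regular initial value.

### 2.4 A limitation of the modified LF dynamics

In the modified LF dynamics of Wang et al. (2023), node $i$ discards the $F$ largest and $F$ smallest values in $N[i]$, averages the rest, and takes a subgradient step. No amount of robustness makes this rule correct.

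**Proposition 1.** For every $r>F$, there is an $r$-robust graph on which the modified LF dynamics fail to reach agreement even without an attack.

*Proof.* Take the complete bipartite graph with $2r-1$ nodes per side. An $(r-1)$-closed set contains at least $r$ nodes of each side, so the graph is $r$-robust. Let every $f_i$ be the distance to $[-1,2]$. Start one side at $0$ and the other at $1$. Each node discards its own value and has subgradient zero, so the two sides exchange their values forever. ∎

## 3. TWO-STEP RESILIENT OPTIMIZATION ALGORITHM

Static algorithms avoid this oscillation by always retaining a node's own value, which is unsafe under mobile attacks. We instead combine filtered information from two consecutive rounds. For a list of numbers, let $\operatorname{mid}_q$ be the average of its $(q+1)$th smallest and $(q+1)$th largest entries.

**Algorithm 1.** (Two-step LF dynamics) Node $i$ has state $(x_i,y_i)$, with $y_i(0)=x_i(0)$. Round $k$ proceeds as follows.

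1. (Send) Broadcast $(\tilde x_i(k),\tilde y_i(k))$.
2. (Collect) Gather the pairs of all $j\in N[i]$.
3. (Update) Compute
$$v_i(k)=\tfrac12\operatorname{mid}_F\big(\tilde x_j(k)\big)_{j\in N[i]}+\tfrac12\operatorname{mid}_{2F}\big(\tilde y_j(k)\big)_{j\in N[i]}.\tag{2}$$
With a subgradient $d_i(k)$ of $f_i$ at $v_i(k)$ and a step-size $\alpha_k\ge0$, set
$$x_i(k+1)=v_i(k)-\alpha_kd_i(k),\qquad y_i(k+1)=\tilde x_i(k).$$

**Theorem 1.** Let $\mathcal G$ be $(2F+1)$-robust with $\delta\ge6F$, and let the adversary follow the $F$-local model. If $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, Algorithm 1 solves resilient optimization. If $\alpha_k\equiv0$, it solves resilient consensus with geometric convergence.

### 3.1 Convergence result

The sets of nodes with nearly extreme values can travel through the graph. Robustness will show that the low set and the high set visit a common node, possibly at different times. The second term of (2) then lets us remove the time difference.

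**Lemma 1.** Let $\mathcal G$ be as in Theorem 1, and let $T\ge2n-2$. Suppose that sets $L_{-1},\dots,L_T$ satisfy, for $t\ge1$,
$$i\in L_t\ \Longrightarrow\ |N[i]\setminus L_{t-1}|\le2F\ \text{ and }\ |N[i]\setminus L_{t-2}|\le4F,\tag{3}$$
and that $R_{-1},\dots,R_T$ do as well. If $L_T$ and $R_T$ are nonempty, then $L_t\cap R_t\ne\emptyset$ for some $t$.

*Proof.* Put $U_j=L_T\cup\dots\cup L_{T-j}$ and $U'_j=R_T\cup\dots\cup R_{T-j}$. If $U_{j+1}=U_j$, then $U_j$ is $2F$-closed by (3), and likewise for $U'_j$. By robustness, at least one of the two unions grows at each step while they are disjoint. Hence $U_{n-1}$ and $U'_{n-1}$ intersect. That is, some node $i$ lies in $L_s\cap R_{s'}$ with $s,s'\ge T-n+1$.

If $s=s'$ we are done, so assume by symmetry that $s>s'$. At most $4F$ nodes of $N[i]$ lie outside $L_{s-2}$, and at most $2F$ lie outside $R_{s'-1}$. Since $|N[i]|>6F$, the sets $L_{s-2}$ and $R_{s'-1}$ intersect. This reduces the time difference by one. After $s-s'$ such steps, both indices equal $2s'-s\ge T-2n+2\ge0$. ∎

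*Proof of Theorem 1, agreement.* We work with the computed estimates of all nodes. Set $x_i(-1)=x_i(0)$ and $\mathcal A(-1)=\emptyset$. Then $\tilde x_j(k)=x_j(k)$ outside $\mathcal A(k)$, and $\tilde y_j(k)=x_j(k-1)$ outside $\mathcal A(k)\cup\mathcal A(k-1)$. The two lists in (2) thus have at most $F$ and $2F$ false entries. Consequently, the two order statistics taken from the first list lie in the range of the $x_j(k)$, and those from the second lie in the range of the $x_j(k-1)$.

Let $\underline x(k)$ and $\overline x(k)$ be the minimum and maximum of all estimates at times $k$ and $k-1$. Put $D(k)=\overline x(k)-\underline x(k)$. Fix $k$, and for $t\ge-1$ define
$$\eta_t=C\sum_{s=0}^{t-1}\alpha_{k+s},\qquad \epsilon_t=\tfrac12\,4^{-(t+1)}D(k),$$
where empty sums are zero. By induction, all $x_i(k+t)$ lie in $[\underline x(k)-\eta_t,\ \overline x(k)+\eta_t]$. For each $t$, the sets
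$$L_t=\{i:x_i(k+t)<\underline x(k)-\eta_t+\epsilon_t\},$$
$$R_t=\{i:x_i(k+t)>\overline x(k)+\eta_t-\epsilon_t\}$$
are disjoint.

We verify (3). For $t\ge0$, the value $v_i(k+t)$ is the average of four order statistics, each at least $\underline x(k)-\eta_t$. If $|N[i]\setminus L_t|>2F$, then at least $F+1$ correct entries of the first list come from outside $L_t$. If $|N[i]\setminus L_{t-1}|>4F$, then at least $2F+1$ correct entries of the second list come from outside $L_{t-1}$. In either case, one of the four statistics is at least $\underline x(k)-\eta_t+\epsilon_t$. It follows that
$$x_i(k+t+1)\ge\underline x(k)-\eta_{t+1}+\epsilon_t/4,$$
so $i\notin L_{t+1}$. This proves (3) for $(L_t)$, and the argument for $(R_t)$ is symmetric.

By Lemma 1, one of $L_{2n-1}$ and $R_{2n-1}$ is empty. By (3), so is its successor. Therefore
$$D(k+2n)\le\big(1-2^{-(4n+3)}\big)D(k)+2C\sum_{s=k}^{k+2n-1}\alpha_s.$$
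Hence $D(k)\to0$ when $\alpha_k\to0$. If $\alpha_k\equiv0$, the decay is geometric and all estimates remain in their initial range. ∎

### 3.2 Asymptotic safety result

*Proof of Theorem 1, safety for optimization.* Let $\mu(k)=\max_ix_i(k)$ and $W(k)=(2\mu(k)+\mu(k-1))/3$. We have $v_i(k)\le(\mu(k)+\mu(k-1))/2$. Thus, if $d_i(k)\ge\gamma$ for all $i$, then
$$W(k+1)\le W(k)-\tfrac23\gamma\alpha_k.\tag{4}$$
This always holds with $\gamma=-C$.

Fix $\epsilon>0$. By convexity, all subgradients at points $x\ge\overline M+\epsilon$ are at least
$$g=\min_i\big(f_i(\overline M+\epsilon)-f_i(\overline M)\big)/\epsilon>0.$$
For large $k$, we have $D(k)\le\epsilon$ and $C\alpha_k\le\epsilon$. If in addition $W(k)\ge\overline M+2\epsilon$, then every $v_i(k)$ is at least $\overline M+\epsilon$, and (4) holds with $\gamma=g$.

Since $\sum_k\alpha_k=\infty$, the value $W(k)$ eventually drops below $\overline M+2\epsilon$. Afterwards it never exceeds $\overline M+3\epsilon$. As $D(k)\to0$, we obtain $\limsup_k\mu(k)\le\overline M$. The lower bound is symmetric. ∎

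The proof uses only the number of false entries in each list. Theorem 1 therefore also holds if attacked nodes send different values to different neighbors.

## 4. TIGHTNESS OF THE GRAPH CONDITIONS

**Theorem 2.** The following hold for all algorithms of the form (1).

(a) There are $2F$-robust graphs with arbitrarily large $\delta$ on which neither problem is solvable, even against $F$ static adversaries.

(b) There are $(2F+1)$-robust graphs with $\delta=6F-1$ on which resilient consensus is unsolvable under the $F$-local model.

(c) For $F\ge2$, there are $(2F+1)$-robust graphs with $\delta=6F-4$ on which resilient optimization is unsolvable under the $F$-local model.

### 4.1 Splits

**Definition 4.** A *move* $(L,R)\to(L',R')$ between two pairs of disjoint nonempty sets consists of sets $X,Y,P,Q$ with $X\cap Y=\emptyset$ and
$$N[L']\subset(L\setminus Y)\cup X\cup P,\qquad N[R']\subset(R\setminus X)\cup Y\cup Q.\tag{5}$$
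The move is $F$-total ($F$-local) if each of $X\cup Y$, $P$ and $Q$ is. An $F$-total ($F$-local) *split* is an infinite sequence $(L_0,R_0)\to(L_1,R_1)\to\cdots$ of such moves. A split is *static* if all six sets are constant, $L$ avoids $X\cup Y\cup P$, and $R$ avoids $X\cup Y\cup Q$.

Static splits are the obstruction found by Khan et al. (2019). The next lemma is a time-varying form of their three-execution argument, which follows the method of Fischer et al. (1986).

**Lemma 2.** If $\delta\ge2F$ and $\mathcal G$ has an $F$-total ($F$-local) split, then resilient consensus is unsolvable under that model. If $\mathcal G$ has a static $F$-total split, then neither problem is solvable against $F$ static adversaries.

*Proof.* We build three executions together. All initial values are $0$ in $E^0$ and $1$ in $E^1$. In $E$, they are $0$ on $L_0$ and $1$ elsewhere. We maintain that the computed states of $E$ agree with those of $E^0$ on $L_k$ and with those of $E^1$ on $R_k$.

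In round $k$, the adversary of $E$ overwrites $X$ with the computed states of $E^0$, and $Y$ with those of $E^1$. The adversaries of $E^0$ and $E^1$ then overwrite $P$ and $Q$, respectively, with the resulting states of $E$. By (1) and (5), the agreement persists at time $k+1$.

For $i\in L_{k+1}$, some node of $N[i]$ avoids $X\cup Y\cup P$, because $|N[i]|>2F$. This node lies in $L_k$ and is regular in both $E$ and $E^0$. Its estimate must therefore be $0$. Likewise, some regular node of $E$ has estimate $1$. This holds for every $k$, so consensus fails.

For a static split, such regular nodes exist by definition. For optimization, give each node the function $|x-a|$, where $a$ is its initial value. The nodes of $L$ have the same functions in $E$ and $E^0$, and those of $R$ have the same functions in $E$ and $E^1$. The induction is unchanged, and the estimates in $E$ tend to $0$ on $L$ and to $1$ on $R$. ∎

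### 4.2 Proof of Theorem 2

(a) Take disjoint cliques $K$ and $K'$ of equal size at least $4F$, and a set $Y$ of $F$ further nodes that hear all of $K$. Fix $Q\subset K$ with $|Q|=F$, and let every node of $K'$ also hear $Y\cup Q$.

A $(2F-1)$-closed set that meets $K'$ must meet $Y\cup Q$. Thus every $(2F-1)$-closed set meets $K\cup Y$, and so omits at most $2F-1$ nodes of $K$. The graph is therefore $2F$-robust. The choice $L=K$, $R=K'$, $X=P=\emptyset$ is a static split, and Lemma 2 applies.

For (b) and (c), take an odd $q\ge13$ and disjoint groups $V_j$, $j\in\mathbb Z_q$, of size $g$. For $i\in V_j$, let
$$N[i]=V_j\cup V_{j-1}\cup V_{j-2}.$$
Use $g=2F$ in (b) and $g=2F-1$ in (c). In both cases $\delta=3g-1$ and $3g>4F$.

A $2F$-closed set that meets $V_j$ contains more than half of $V_j\cup V_{j-1}\cup V_{j-2}$. In particular, it meets $V_{j-1}$ or $V_{j-2}$. It therefore meets one of any two consecutive groups, and hence more than half of the groups. Two such sets meet a common group $V_j$, and so they intersect. The graph is $(2F+1)$-robust.

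(b) Let $L_k=V_k\cup V_{k+1}$ and $R_k=L_{k+6}$. Then $N[L_{k+1}]\setminus L_k=V_{k-1}\cup V_{k+2}$. Put half of each of these two groups in $X$ and the other half in $P$. Divide $V_{k+5}$ and $V_{k+8}$ between $Y$ and $Q$ in the same way. No three consecutive groups include two of these four. This is an $F$-local split, and Lemma 2 applies.

(c) A node can always consult its own function, so we change the functions one at a time. We build executions $E_0,\dots,E_n$ with identical initial values. In $E_\ell$, the nodes $i\le\ell$ have $f_i=|x-1|$ and the others have $f_i=|x|$.

For $1\le\ell\le n$ and time $k$, put $s=k$ if $\ell$ is odd and $s=k+6$ if $\ell$ is even. We maintain that the computed states of $E_{\ell-1}$ and $E_\ell$ agree on
$$S^\ell_k=(V_s\cup V_{s+1})\setminus\{\ell\}.$$
In $E_{\ell-1}$, overwrite $F$ nodes in each of $V_{s-1}$ and $V_{s+2}$ with their computed states in $E_\ell$. In $E_\ell$, overwrite the other $F-1$ nodes of each of these groups with their computed states in $E_{\ell-1}$. Do the same in $E_\ell$ for node $\ell$ if it lies in $V_s\cup V_{s+1}$.

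The blocks $V_{s-1}\cup\dots\cup V_{s+2}$ for odd and even $\ell$ are separated by at least two groups on each side. Hence the overwrites do not interfere, and every execution is $F$-local. After overwriting, $E_{\ell-1}$ and $E_\ell$ agree on the whole block. Their functions differ only at node $\ell$, so they agree on $S^\ell_{k+1}$ at time $k+1$.

The nodes of $S^\ell_k$ are regular in both executions. If all $n+1$ executions reached agreement, the regular estimates of $E_0$ and $E_n$ would approach each other. Safety requires them to approach $0$ and $1$, a contradiction. ∎

## 5. RESULTS FOR THE $F$-TOTAL MODEL

In this section, executions and splits are $F$-total unless stated otherwise.

### 5.1 A necessary and sufficient condition

**Theorem 3.** Resilient consensus is solvable on $\mathcal G$ under the $F$-total model if and only if $\mathcal G$ has no $F$-total split.

This is a finite condition: it says that the moves form no cycle on the fewer than $3^n$ pairs $(L,R)$. The proof uses two lemmas.

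**Lemma 3.** Let $f\ge1$ be an integer, let $S,S'$ be disjoint nonempty sets, and put $c=|N[S]\cap N[S']|$. Suppose that
$$b(S),\,b(S'),\,c\le2f,\qquad b(S)+b(S')\le\min\{3f,\ 4f-c\}.$$
Then $\mathcal G$ has a static $f$-total split. In particular, it has one if $b(S)+b(S')\le2f$, or if $\delta<2f$.

*Proof.* The set $N[S]\cap N[S']$ is the disjoint union of $S\cap\partial S'$, $S'\cap\partial S$ and $\partial S\cap\partial S'$.

We first arrange that the first two parts have at most $f$ nodes each. If $|S\cap\partial S'|=f+e$ with $e>0$, remove $e$ of these nodes from $S$. The set $N[S]$ does not grow, and $b(S)$ increases by at most $e\le c-f$. Thus $b(S)+b(S')\le3f$ and $c\le2f$ still hold. Also $b(S)\le2f$, because $b(S')>f$. The first part now has exactly $f$ nodes, so the second has at most $f$. The case $|S'\cap\partial S|>f$ is symmetric.

Since $c\le2f$, we can choose $P\subset\partial S$ and $Q\subset\partial S'$, of sizes $\min\{f,b(S)\}$ and $\min\{f,b(S')\}$, such that
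$$S'\cap\partial S\subset P,\qquad S\cap\partial S'\subset Q,\qquad\partial S\cap\partial S'\subset P\cup Q.$$
The sets $X=\partial S\setminus P$ and $Y=\partial S'\setminus Q$ are disjoint from each other and from $S\cup S'$. Moreover,
$$|X|+|Y|=\max\{b(S)-f,0\}+\max\{b(S')-f,0\}\le f.$$
This is a static split with $(L,R)=(S,S')$.

The first special case follows from $c\le b(S)+b(S')$. For the second, apply the first to a node of minimum in-degree and its complement. ∎

A *full-information process* is one in which $z_i(k+1)$ contains the indexed list $(\tilde z_j(k))_{j\in N[i]}$. Two executions *agree* at node $i$ at time $k$ if they have the same computed state $z_i(k)$.

**Lemma 4.** Consider a full-information process on a graph with $\delta\ge2F$.

(a) Two executions that agree at some node at time $k+1$ agree at some node at time $k$.

(b) Let $L_k$ and $R_k$ be the sets on which an execution $E$ agrees at time $k$ with $E^0$ and $E^1$, respectively. Suppose that $E^0$ and $E^1$ agree nowhere at time $k$, and that $L_{k+1}$ and $R_{k+1}$ are nonempty. Then there is an $F$-total move $(L_k,R_k)\to(L_{k+1},R_{k+1})$.

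*Proof.* (a) If they agree at $i$, then some node of $N[i]$ is regular in both at time $k$. They agree at that node.

(b) By (a), both pairs consist of disjoint nonempty sets. Let $P$ and $Q$ be the sets attacked at time $k$ in $E^0$ and $E^1$. Let $X$ consist of the nodes attacked in $E$ whose overwritten state equals their computed state in $E^0$. Define $Y$ likewise with $E^1$. The sets $X$ and $Y$ are disjoint, because $E^0$ and $E^1$ agree nowhere.

A node $j\in N[L_{k+1}]\setminus P$ broadcasts in $E$ its computed state from $E^0$. If it is attacked in $E$, it lies in $X$. Otherwise it lies in $L_k\setminus Y$. The second inclusion in (5) is symmetric. ∎

*Proof of Theorem 3.* Necessity follows from Lemma 2, together with Lemma 3 when $\delta<2F$.

Suppose there is no split. Then $\delta\ge2F$ by Lemma 3. There is also no sequence of $T=3^n$ moves, since a pair would repeat.

Run the full-information process for $T$ rounds, starting from the initial values. For a computed state $z$ of a given node at a given time, consider all executions that produce it. Let $\lambda(z)$ be the supremum of their smallest initial values, and $\rho(z)$ the infimum of their largest initial values.

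If $\rho(z)<\lambda(z)$, then $z$ occurs in two executions that agree nowhere at time $0$. This contradicts Lemma 4(a). Hence, in an execution with initial range $[a,a']$,
$$a\le\lambda(z)\le\rho(z)\le a'.$$
The node takes $(\lambda(z)+\rho(z))/2$ as its estimate.

Suppose that $\rho(z_i(T))<\lambda(z_j(T))$ in an execution $E$. Then there are executions $E^0$ and $E^1$ that agree with $E$ at time $T$ at $i$ and $j$, respectively, and all initial values of $E^0$ are smaller than all those of $E^1$. Lemma 4 now gives a sequence of $T$ moves, which is impossible.

The intervals $[\lambda(z_i(T)),\rho(z_i(T))]$ therefore have a common point $p$. All estimates at time $T$ lie in $[(a+p)/2,(p+a')/2]$. Restarting from these estimates every $T$ rounds halves the range each time and solves resilient consensus. ∎

### 5.2 The price of mobility

**Theorem 4.**

(a) Resilient consensus is solvable under the $F$-total model on every $r$-robust graph if and only if
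$$r\ge\max\{2F+1,\ \lfloor5F/2\rfloor\}.$$

(b) If either problem is solvable on $\mathcal G$ against $\lceil5F/4\rceil$ static adversaries, then both are solvable on $\mathcal G$ under the $F$-total model.

(c) For $F\ge2$, there is a graph on which resilient consensus is solvable against $\lfloor5F/4\rfloor-1$ static adversaries, but not under the $F$-total model.

We prove the positive statements here and the negative ones in Section 6.

**Lemma 5.** Every $F$-total split has the following properties, also with $L$ and $R$ exchanged.

(a) Put $\sigma_k=|L_k|+|R_k|$. For $k\ge1$,
$$|N[L_k]\cap N[R_k]|\le2F,\qquad\sigma_k+b(L_k)+b(R_k)\le\sigma_{k-1}+3F.$$

(b) $b(R_k)\le2F$ for infinitely many $k$.

(c) If $b(L_k)+2F\le\delta$, then $R_t\cap L_k=\emptyset$ for all $t\ge k$.

(d) If $\mathcal G$ is $r$-robust with $r>2F$, then for every $k$, one of $b(L_k),b(R_k)$ is at least $r$, and their sum is at least $2r-2F+1$.

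*Proof.* In (5), the sets $(L\setminus Y)\cup X$ and $(R\setminus X)\cup Y$ are disjoint. This gives the first part of (a), and counting gives the second. Counting also gives $|R_k|+b(R_k)\le|R_{k-1}|+2F$, which implies (b).

For (c), suppose that $R_t$ avoids $L_k$ and $i\in R_{t+1}\cap L_k$. By (5), $N[i]\subset\partial L_k\cup Y\cup Q$. The latter set has at most $\delta$ nodes, a contradiction.

The first claim of (d) follows from robustness. If $b(L_k)\le r-2F$, then (b), (c) and $\delta\ge r$ give a set $R_t$ disjoint from $L_k$ with $b(R_t)\le2F$. This contradicts robustness. Hence both boundaries have at least $r-2F+1$ nodes. ∎

*Proof of Theorem 4(b).* Let $f=\lceil5F/4\rceil$. By Lemma 2 there is no static $f$-total split, so $\delta\ge2f$ by Lemma 3.

Suppose that an $F$-total split exists. By Lemma 5(a), $b(L_k)+b(R_k)\le3F$ for some $k\ge1$. Assume $b(L_k)\le b(R_k)$. If $b(R_k)\le2f$, then Lemma 3 applies to $L_k$ and $R_k$, because $c\le2F$ and $5F\le4f$. Otherwise,
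$$b(L_k)+2F<5F-2f\le2f\le\delta.$$
By Lemma 5(b) and (c), some $R_t$ is then disjoint from $L_k$ and satisfies $b(L_k)+b(R_t)\le2f$. Lemma 3 applies again.

Both cases produce a static $f$-total split, a contradiction. Theorem 3 completes the proof. ∎

*Proof of sufficiency in Theorem 4(a).* Suppose that a split exists. Since $2r\ge5F-1$, Lemma 5(d) gives $b(L_k)+b(R_k)\ge3F$ for all $k$. By Lemma 5(a), equality holds for all large $k$. At such times, one boundary has more than $2F$ nodes and the other has fewer than $F$.

By Lemma 5(b), each of the two sets has the smaller boundary infinitely often. Hence there is a $k$ with $b(L_k)<F$ and $b(R_{k+1})<F$. By robustness, $Z=L_k\cap R_{k+1}$ is nonempty, and $b(Z)<2F$. By (5), $Z\subset Y\cup Q$, so $b(\mathcal V\setminus Z)\le|Z|\le2F$. The disjoint nonempty sets $Z$ and $\mathcal V\setminus Z$ contradict robustness. Theorem 3 now applies. ∎

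### 5.3 Optimization is easier than consensus

**Theorem 5.** If $\mathcal G$ is $r$-robust with $r\ge\max\{2F+1,(9F-1)/4\}$, then resilient optimization is solvable under the $F$-total model.

*Proof.* Let $\theta_i$ be the smallest minimizer of $f_i$. Consider the full-information process that starts from $z_i(0)=\theta_i$ and appends $\theta_i$ to the state at every update. Executions that agree at node $i$ at any time then have the same $\theta_i$.

We use chains of indistinguishable executions, a standard tool for agreement problems (see Fekete, 1990). A *chain of length $m$ and horizon $T$* is a sequence $E_0,\dots,E_m$ such that consecutive executions agree somewhere at time $T$, and no node has the same $\theta_i$ in $E_0$ and $E_m$. A chain can be lengthened by repeating an execution. By Lemma 4(a), it is also a chain for every smaller horizon.

*Step 1: for each $m$, there is a horizon $T_m$ with no chain of length $m$.*

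Suppose not, and let $m\ge1$ be the least length for which chains exist at every horizon. Choose $T'$ such that no shorter chain has horizon $T'$. In a chain of length $m$, non-consecutive executions then agree nowhere at any time from $T'$ up to the horizon, since otherwise the chain could be shortened.

Let $S^\ell_t$ be the nonempty set on which $E_{\ell-1}$ and $E_\ell$ agree at time $t$. Up to the horizon, these sets have three properties.

1. No node lies in $\bigcup_tS^\ell_t$ for every $\ell$.
2. For $t\ge T'$ and $\ell<m$, there is a move $(S^\ell_t,S^{\ell+1}_t)\to(S^\ell_{t+1},S^{\ell+1}_{t+1})$.
3. For $t\ge T'$ and $p\le m$,
$$\sum_{\ell=1}^p|N[S^\ell_{t+1}]|\le\sum_{\ell=1}^p|S^\ell_t|+(p+1)F.$$

Property 1 holds because such a node would have the same $\theta_i$ in $E_0$ and $E_m$. Property 2 is Lemma 4(b).

For property 3, count the distinct states of a node $j$ in $E_0,\dots,E_p$ at time $t$. Before overwriting, there are exactly $p+1-|\{\ell\le p:j\in S^\ell_t\}|$. After overwriting, there are at most $p+1-|\{\ell\le p:j\in N[S^\ell_{t+1}]\}|$. Each overwrite lowers the count by at most one, and there are at most $(p+1)F$ overwrites in all. Summing over $j$ proves the inequality.

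By König's lemma, there are infinite sequences of nonempty sets with properties 1–3. By property 2, consecutive sequences form splits from time $T'$ on. By property 3, for each $p\le m$ there is a time $t>T'$ with
$$\sum_{\ell=1}^pb(S^\ell_t)\le(p+1)F.\tag{6}$$

If $m\ge4$, apply Lemma 5(d) to the sequences $1,2$ and to the sequences $3,4$. With $p=4$, (6) gives $2(2r-2F+1)\le5F$, contrary to $4r\ge9F-1$.

The case $m=1$ contradicts property 1. If $m=2$, Lemma 5(b) gives a set with $b\le2F$ in each sequence. These two sets intersect by robustness, again contradicting property 1.

If $m=3$, take $t$ as in (6) with $p=3$. We have $b(S^2_t)\ge r$, since otherwise the other two boundaries would each have at least $r>2F$ nodes. Thus $b(S^1_t)+b(S^3_t)<2F$. The set $S^1_t\cap S^3_t$ is therefore nonempty and has $b<2F$. By Lemma 5(b) and robustness, it meets a set of the second sequence. This contradicts property 1 and completes Step 1.

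*Step 2: the algorithm.*

Fix $m\ge1$, and let $z$ be a computed state of node $i$ at time $T_m$. For $u\in\mathbb R$, consider sequences $E_0,\dots,E_\ell$ in which consecutive executions agree somewhere at time $T_m$, all $\theta_j$ in $E_0$ are at most $u$, and $E_\ell$ gives node $i$ the state $z$. Let $\ell_u(z)$ be the least such $\ell$, or $\infty$ if there is none. The function
$$g_u(z)=\min\{1,\ell_u(z)/m\}$$
is nonincreasing in $u$.

Let $[a,a']\subset\mathcal S$ be the range of the $\theta_j$ in the actual execution $E$. If $u\ge a'$, then $g_u=0$. If $u<a$, appending $E$ to any of the above sequences gives a chain, so $g_u=1$ by Step 1. Appending $E$ also shows that the values $g_u$ of any two nodes in $E$ differ by at most $1/m$. Node $i$ outputs
$$\int_0^\infty g_u(z)\,du-\int_{-\infty}^0\big(1-g_u(z)\big)\,du\;=\;a+\int_a^{a'}g_u(z)\,du.$$
The left side depends only on the node's own state. The right side shows that the outputs lie in $[a,a']$ and differ by at most $(a'-a)/m$.

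Run these blocks for $m=1,2,\dots$, restarting each from the $\theta_i$. Keep the estimate in a separate coordinate, set it to the output at the end of each block, and update it by $\operatorname{mid}_F$ in between. Since $\delta\ge2F$, the intermediate updates do not enlarge the range of the computed estimates. This solves resilient optimization. ∎

## 6. EXAMPLES

*A Sparse Resilient Network:* Place $n>6F$ nodes on a cycle, and let each hear its $6F$ predecessors. Suppose that $S$ and $S'$ are disjoint $2F$-closed sets. Choose $u\in S$ and $v\in S'$ such that $v$ is the next member of $S\cup S'$ after $u$. At least $4F$ in-neighbors of $v$ lie in $S'$, and all of these are also in-neighbors of $u$. Since $u$ also has at least $4F$ in-neighbors in $S$, this is impossible.

The graph is therefore $(2F+1)$-robust, and Theorem 1 applies. It has $6Fn$ edges, and its $F$-local sets can contain $F\lfloor n/(6F+1)\rfloor$ nodes.

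*A Network Where Mobility Costs $5/4$:* Let $F\ge2$, $w=\lfloor5F/2\rfloor-1$ and $\beta=w-2F+1$. Then $w\ge2F$, $2w\le5F-2$ and $1\le\beta\le F$. In this example, $[p,q]$ denotes an interval of integers.

The nodes are a hub $H=\{h_1,\dots,h_{2w-1}\}$ and a line $[1,\nu]$. Put $J=[1,2F-1]$ and $B=[\nu-\beta+1,\nu]$. The edges are as follows.

- Each hub node hears $J\cup B$.
- Each line node $i\le w$ hears $H$.
- Each line node $i>w$ hears $[i-w,i-1]$.

**Proposition 2.** For sufficiently large $\nu$, this graph is $w$-robust and has an $F$-total split.

*Proof.* All in-degrees are at least $w$, so each node of a $(w-1)$-closed set has an in-neighbor in that set. Such a set therefore meets the line, and its smallest line node is at most $w$. It follows that the set contains at least $w$ of the $2w-1$ hub nodes. Any two such sets intersect.

For the split, one set holds the hub and grows along the line. The other retreats to the end of the line and captures the hub from there.

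Two pairs of disjoint nonempty sets are joined by an $F$-total move whenever
$$|N[L']\setminus L|\le2F,\qquad|N[L']\cap R|\le F,\qquad|N[R']\setminus R|\le F.\tag{7}$$
Indeed, take $Y=\emptyset$ and $Q=N[R']\setminus R$. Divide $N[L']\setminus L$ into sets $P$ and $X$ of size at most $F$, with $N[L']\cap R\subset P$. The mirror image of (7), with $L$ and $R$ exchanged, also suffices.

Let $c_0=2w^3+4w^2+1$. We lead the pair $(H\cup J,[c_0,\nu])$ to $([c_0,\nu],H\cup J)$ in three phases. Repeating this with the roles exchanged gives a split. For large $\nu$, all intervals below are nonempty.

*Phase 1.* Use the pairs $(H\cup[1,a_t],\ [c_t,\nu])$ for $t=0,1,\dots$, where
$$c_t=c_0+t(w-F),\qquad a_t=\min\{2F-1+t(w-F+1),\ c_t-w\}.$$
In each step,
$$|N[L']\setminus L|\le\beta+w-F+1=2w-3F+2\le2F.$$
Also $N[L']\cap R\subset B$, because $a_{t+1}\le c_t-F$. Finally, $N[R']\setminus R=[c_t-F,c_t-1]$. Thus (7) holds.

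Stop at the last $t$ with $c_t\le\nu-2w^2$, and write $c=c_t$ and $a=a_t$. For large $\nu$ we have $t\ge c_0$. Hence $a=c-w$ and $\nu-a<2w^2+2w$. In the last move, replace $L'$ by its subset $[w+1,a]$, which preserves (7).

*Phase 2.* For $j=1,\dots,2w-1$, move to
$$L'=[(j+1)w+1,\ a],\qquad R'=\{h_1,\dots,h_j\}\cup[c+jw,\ \nu],$$
except that $R'=H\cup J$ when $j=2w-1$. Before each move we have $B\subset R$, because $c+(2w-2)w\le\nu-2w$. Hence $N[R']\setminus R\subset J\cup\{h_j\}$, a set of $2F$ nodes that avoids $L$. Moreover, $N[L']=L$. The mirror image of (7) holds. This phase ends at $([2w^2+1,a],\ H\cup J)$.

*Phase 3.* Keep $R=H\cup J$, and replace $L=[p,q]$ by $[p+w,\min\{q+1,\nu\}]$. Then $|N[L']\setminus L|\le1$, $N[L']\cap R=\emptyset$ and $N[R']\setminus R=B$, so (7) holds. After $2w^2+2w$ such moves, $L=[c_0,\nu]$. ∎

*Completion of the proof of Theorem 4.* By Theorem 3, resilient consensus is unsolvable on this graph under the $F$-total model. Together with Theorem 2(a), this proves necessity in part (a).

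For part (c), put $f=\lfloor5F/4\rfloor-1$, so that $w\ge2f+1$. On every $(2f+1)$-robust graph, the weighted MSR algorithm solves resilient consensus against $f$ static adversaries (LeBlanc et al., 2013). ∎

For $F\ge4$ we also have $w\ge\max\{2F+1,(9F-1)/4\}$. By Theorem 5, this graph then admits resilient optimization under the $F$-total model, although it does not admit resilient consensus. For example, $F=4$ gives a $9$-robust graph on which four mobile adversaries can prevent consensus, while four static ones cannot.

## 7. CONCLUSION

Resilience to mobile malicious attacks does not require dense networks. With one step of memory, local filtering works at the static robustness level $2F+1$ once in-degrees are at least $6F$. For consensus under the $F$-local model, both numbers are optimal among all deterministic algorithms. Under the $F$-total model, we characterized the directed graphs that admit consensus and showed that the worst-case cost of mobility is a factor of $5/4$.

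Two gaps remain for optimization. Under the $F$-local model, the degree threshold on $(2F+1)$-robust graphs lies between $6F-3$ and $6F$. Under the $F$-total model, the robustness threshold lies between $2F+1$ and $\max\{2F+1,\lceil(9F-1)/4\rceil\}$. It is also open whether the bounds of Section 5 can be attained with messages of polynomial size.
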